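\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bm}{\boldsymbol}
\def\var{\mathrm{var}}
\def\Re{\mathrm{Re}\,}
\def\x{{\bf x}}
\def\bmu{{\bm\mu}}
\def\bth{{\bm\theta}}
\def\RR{\mathcal{R}}
\def\pf{\noindent{\it Proof.} }
\def\epf{\hfill$\Box$\medskip}

\title{\bf Exact Detection Boundaries for the High Dimensional Two Sample Mean Test under Random Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We test the equality of two $p$-dimensional means when the samples come from random allocation of $n$ fixed subjects. The variance of the mean difference is then not identifiable, and we determine what this costs the best possible test. We assume comparable group sizes, standardized responses and effects bounded by $n^{o(1)}$, and correlation matrices with eigenvalues at most $p/q$, where $q\to\infty$ and $q=o(\min\{n,p\})$. There is no upper bound on $p$. In units of squared standard errors, the minimax separation is asymptotic to $p$, whereas order $\sqrt p$ suffices for independent coordinates with known variances. If at most $s$ means differ, where $s$ and $p/s$ diverge and $p/s$ is at most polynomial in $n$, it is asymptotic to $2\Gamma s\log(p/s)$. The constant $\Gamma$ is an explicit function of the limit of $\log(p/s)/\log q$. It has four phases and equals $2/\pi$ when $s\ge p/\sqrt q$. Shift and scale invariant tests, tuned to $s$ and $q$, attain these boundaries.
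\end{abstract}

\section{Introduction}
We study the high dimensional Behrens--Fisher problem for two samples formed by random allocation. There are $n=n_1+n_2$ subjects. Subject $j$ would show the response $\x_{ij}=(x_{ij1},\ldots,x_{ijp})^T$ under treatment $i=1,2$. These $2n$ vectors are fixed, and we call them the population. A set $A$ of $n_1$ subjects is drawn uniformly at random. We observe $A$, the $\x_{1j}$ for $j\in A$, and the $\x_{2j}$ for $j\notin A$. With $\bmu_i=n^{-1}\sum_j\x_{ij}$, the hypotheses are
\begin{align}\label{ht}
H_0:\bmu_1=\bmu_2\quad\mbox{versus}\quad H_1:\bmu_1\ne\bmu_2 .
\end{align}
This is the weak null hypothesis of Neyman (1923). The two treatments may produce different covariances.

For two independent random samples, progress on (\ref{ht}) has largely come from removing bias. Bai and Saranadasa (1996) and Chen and Qin (2010) centred the squared distance between the sample means. The scale invariant versions of Srivastava and Du (2008), Srivastava, Katayama and Kano (2013) and Feng et al.\ (2015) keep a residual bias, which limits $p$ to a power of $n$. Park and Ayyala (2013) used leave-out variances. Feng and Sun (2015) arranged these so that the statistic is shift and scale invariant and has null expectation exactly zero, whatever the dimension. The purpose of such centring is to see a signal of order $\sqrt p$ against noise of total size $p$.

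Treatment and control groups, however, are often allocated rather than sampled. For fixed $p$, studentized tests remain asymptotically valid, though conservative (Wu and Ding 2021, Cohen and Fogarty 2022). For large $p$ the difference is much more serious. Let $D_k$ be the difference of the sample means in coordinate $k$, and let $\hat\sigma_{ik}^2$ be the sample variances. Let $\sigma_{ik}^2$ be the population variances, with divisor $n-1$, and let $\rho_k$ be the population correlation of $x_{1jk}$ and $x_{2jk}$. Neyman's variance formula gives
\begin{align*}
E\left(D_k^2-\frac{\hat\sigma_{1k}^2}{n_1}-\frac{\hat\sigma_{2k}^2}{n_2}\right)
=(\mu_{1k}-\mu_{2k})^2-\frac{\sigma_{1k}^2+\sigma_{2k}^2-2\rho_k\sigma_{1k}\sigma_{2k}}{n}.
\end{align*}
No subject is seen under both treatments, so $\rho_k$ can only be bounded (Aronow, Green and Lee 2014). After standardizing and summing over $k$, the bias can be of order $p$. On the other hand, the $p$ differences jointly carry information about their own variances. We therefore ask how much of the bias can be removed by any test.

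We answer this question with exact constants, under the boundedness and eigenvalue conditions of Section 2. Against unrestricted alternatives, none of the worst-case bias can be removed. When at most $s\to\infty$ means differ and $p/s$ is at most polynomial in $n$, the required signal has order $s\log(ep/s)$. This is the order of the error in \emph{estimating} a sparse normal mean, so the usual advantage of testing over estimation is lost. The order is the same even if all $\rho_k$ are known to exceed a fixed number below one. Something can nevertheless be recovered. For $s=o(p)$ and unrestricted $\rho_k$, extrapolating the null tail from the smaller statistics multiplies the threshold $2s\log(p/s)$ by an explicit factor between $2/\pi$ and $1$, and no test does better.

To our knowledge these boundaries are new even for independent normal observations with unknown variances in $[0,1]$. The closest results concern known variances (Ingster 1997, Baraud 2002, Donoho and Jin 2004, Chhor, Mukherjee and Sen 2022), a known null variance with a different signal variance (Cai, Jeng and Jin 2011), or one common unknown variance (Carpentier and Verzelen 2019). Learning a null distribution from the bulk of the statistics is the idea of Efron (2004). Our extrapolation is a formula of Carleman type (Aizenberg 1993). The use of duality and complex analysis to match tests with mixture priors follows Polyanskiy and Wu (2019).

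Section 2 gives the statistic and the two theorems. Section 3 compares the boundaries with those for known variances. The proofs are in the appendix.

\section{Our test}
The largest variance of $D_k$ compatible with $\sigma_{1k}$ and $\sigma_{2k}$ is
\begin{align*}
\omega_k^2=\frac{n_1n_2}{n}\left(\frac{\sigma_{1k}}{n_1}+\frac{\sigma_{2k}}{n_2}\right)^2
=\frac{\sigma_{1k}^2}{n_1}+\frac{\sigma_{2k}^2}{n_2}-\frac{(\sigma_{1k}-\sigma_{2k})^2}{n}.
\end{align*}
Put
\begin{align*}
\theta_k=\frac{\mu_{1k}-\mu_{2k}}{\omega_k},\qquad
v_k=\frac{\var(D_k)}{\omega_k^2}=1-\frac{2(1-\rho_k)\sigma_{1k}\sigma_{2k}}{n\omega_k^2}.
\end{align*}
Since $n\omega_k^2\ge4\sigma_{1k}\sigma_{2k}$, we have $(1+\rho_k)/2\le v_k\le1$. We measure the signal by $\|\bth\|^2=\sum_k\theta_k^2$. When $\sigma_{1k}=\sigma_{2k}$ for all $k$, this is $n_1$ times the squared distance used by Feng and Sun (2015).

Let $\hat\omega_k$ be $\omega_k$ computed from the $\hat\sigma_{ik}$. Let $Z_k$ be $D_k/\hat\omega_k$ truncated to $[-n,n]$, with $Z_k=0$ if $\hat\omega_k=0$. Our statistics have the form
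\begin{align*}
T_n=\sum_{k=1}^p g(Z_k).
\end{align*}
They are invariant under shifts and positive rescalings of each coordinate. Write $N$ for a standard normal variable. Then $Z_k$ behaves like $\theta_k+\sqrt{v_k}N$, so we want $g$ to respond to $\theta_k$ while $Eg(\sqrt vN)$ depends on $v$ as little as possible.

We let $n\to\infty$, and $p,s,q,M$ may depend on $n$. The conditions are as follows.
\begin{itemize}
\item[(C1)] $n_1/n\to\kappa\in(0,1)$.
\item[(C2)] $\sigma_{ik}>0$, $|x_{ijk}-\mu_{ik}|\le M\sigma_{ik}$ and $|\mu_{1k}-\mu_{2k}|\le M(\sigma_{1k}+\sigma_{2k})$ for all $i,j,k$, where $\log n\le M=n^{o(1)}$.
\item[(C3)] For $i=1,2$, the $p\times p$ correlation matrix of $\x_{i1},\ldots,\x_{in}$ has eigenvalues at most $p/q$, where $q\to\infty$ and $q=o(\min\{n,p\})$.
\item[(C4)] $\rho_k\ge1-2h$ for all $k$, where $h\in(0,1]$ is fixed.
\end{itemize}
The number $q$ is an effective dimension. No population has $q>\min\{n,p\}$, because its correlation matrices have trace $p$ and rank at most $\min\{n,p\}$. The main case of (C4) is $h=1$, where it is no restriction. Smaller $h$ expresses prior knowledge about the unobservable correlations.

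Among the populations satisfying (C2)--(C4), let $\mathcal P_0$ be those with $\bth=0$. Let $\mathcal P_1(B)$ be those with $\|\bth\|^2\ge B$ and at most $s$ nonzero $\theta_k$. Define
\begin{align*}
\RR(B)=\inf_\phi\Big\{\sup_{\mathcal P_0}E\phi+\sup_{\mathcal P_1(B)}E(1-\phi)\Big\}.
\end{align*}
The infimum is over all tests, invariant or not, and the expectations are over the allocation. We call $B_n$ the \emph{detection boundary} if $\RR((1+\delta)B_n)\to0$ and $\RR((1-\delta)B_n)\to1$ for every $\delta\in(0,1)$.

For a measure $\pi$ on $[0,1]$, write $N_\pi=\int N(0,v)\,\pi(dv)$. For $0<\epsilon\le1$, let
\begin{align}\label{Psi}
\Psi(\epsilon)=\max\left\{\int v\,d\pi_0-(1-\epsilon)\int v\,d\pi_1:\ N_{\pi_0}\ge(1-\epsilon)N_{\pi_1}\right\},
\end{align}
where $\pi_0,\pi_1$ are probability measures on $[0,1]$. The maximum exists by weak compactness. Unit masses at $v=1$ show that $\epsilon\le\Psi(\epsilon)\le1$.

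\begin{thm}
Under Conditions (C1)--(C4), if $s/p\to\epsilon\in(0,1]$, the detection boundary is $h\Psi(\epsilon)p$. In particular, it is $hp$ when $s=p$.
\end{thm}

For sparser alternatives the extremal problem can be solved explicitly. Define
\begin{align*}
\Gamma(\beta)=\begin{cases}
2/\pi,&0\le\beta\le\frac12,\\
r/\beta,&\frac12<\beta<\frac12+\frac1\pi,\\
2-1/\beta,&\frac12+\frac1\pi\le\beta<1,\\
1,&1\le\beta\le\infty,
\end{cases}
\end{align*}
where $r$ is the unique root in $(1/\pi,2/\pi)$ of $r\sin(1/r)=2\beta-1$.

\begin{thm}
Assume Conditions (C1)--(C4), and put $\ell=\log(p/s)$. Suppose that $s\to\infty$, $\ell\to\infty$, $\ell=O(\log n)$ and $\ell/\log q\to\beta\in[0,\infty]$. If $h=1$, the detection boundary is
\[B_n=2\,\Gamma(\beta)\,s\log(p/s).\]
For every $h\in(0,1]$ and $\delta\in(0,1)$, we have $\RR((1+\delta)B_n)\to0$ and $\RR((1-\delta)hB_n)\to1$.
\end{thm}

It remains to specify the tests. For $s=p$ we reject when $\sum_kZ_k^2>(1+h\delta/3)p$. In the other cases of Theorem 1, $g$ is a quadratic plus a trigonometric polynomial obtained from the dual of (\ref{Psi}).

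For Theorem 2, write $\Gamma=\Gamma(\beta)$ and put $b=\min\{1,(2-1/\beta)_+\}$. For $a>b$ let
\begin{align*}
\alpha=\frac\pi2+\arccos\frac ba,\qquad \Delta(a)=1-\frac{b+a\alpha}{2}.
\end{align*}
The function $\Delta$ is strictly decreasing, and
\begin{align}\label{Gam}
\Gamma=\inf\{a>b:\Delta(a)\le0\}.
\end{align}
Indeed, the infimum is $2/\pi$ if $b=0$, and it is $b$ if $b\ge4/(\pi+2)$, that is, if $\beta\ge1/2+1/\pi$. In the remaining range, $\Delta(a)=0$ becomes $r\sin(1/r)=2\beta-1$ on setting $r=\beta a$. For $0<t<a$ and $y>0$ define
\begin{gather*}
\tau(t)=\frac{\sqrt{a^2-t^2}}{t},\qquad
m(t)=\frac{\alpha\tau(t)}{\pi^2}+\frac1{2\pi^2}\log\left|\frac{\tau(t)+\tau(b)}{\tau(t)-\tau(b)}\right|,\\
u(y)=\int_0^a\log\left|\frac{y-t}{y+t}\right|m(t)\,dt .
\end{gather*}
When $b=0$ we read $\tau(b)=\infty$, so the second term of $m$ vanishes.

Now fix $\Gamma<a<y<(1+\delta)\Gamma$. If $\beta\ge1$, let $K=0$. If $\beta<1$, let
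\begin{align*}
K(t)=P(t)\,e^{\ell\{u(y)-y-u(t)+t\}}\cos\left(\pi\ell\int_t^am\right),\qquad
P(t)=\frac{2t\sqrt{y^2-a^2}}{\pi(y^2-t^2)\sqrt{a^2-t^2}}.
\end{align*}
Take a smooth function $\chi$ with $\chi(w)=0$ for $w\le1$, $\chi(w)=\sqrt w$ for $w\ge2$, and $0\le\chi(w)\le\sqrt w$ in between. From here on, $w$ stands for $x^2/2$ in functions of $x$. Set
\begin{align}\label{g}
g(x)=\sqrt w\left\{\chi(w-\ell y)-\int_0^a\chi(w-\ell t)K(t)\,dt\right\}.
\end{align}
We reject $H_0$ when $T_n>s$. The first term of (\ref{g}) collects the large statistics. The second predicts their null contribution without knowledge of the $v_k$.

\section{Comparison}
To compare with the classical theory, let $p\le n$ and $q=p/\sqrt{\log p}$, with $p\to\infty$ and $h=1$. Take $s=p$, or $s\sim p^{1-\beta}$ with $0<\beta<1$. The least favourable populations in our proofs are then generated with independent, conditionally normal coordinates. Thus the loss described below is not caused by dependence or heavy tails.

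For independent normal observations with known variances, the separation has order $\sqrt p$ whenever $s\ge\sqrt p$ (Baraud 2002). Under random allocation it is $p$ for $s=p$, and $(4/\pi)s\log(p/s)$ for $0<\beta\le1/2$. For $\beta>1/2$ the orders agree and the constants differ. Table 1 writes each boundary as $2rs\log p$. Its first row is the boundary of Ingster (1997) and Donoho and Jin (2004) for signals of equal size. Its last row is what our proof guarantees for (\ref{g}) with $K=0$ and $y$ slightly above one.

\begin{table}[ht]
\centering
\caption{\small Values of $r$, computed from the formulas.}\smallskip
\begin{tabular}{lcccccc}\hline
$\beta$&0.25&0.5&0.6&0.7&0.8&0.9\\\hline
Known variances&0&0&0.10&0.20&0.31&0.47\\
Random allocation, $r=\beta\Gamma(\beta)$&0.16&0.32&0.39&0.47&0.60&0.80\\
Thresholding alone, $r=\beta$&0.25&0.50&0.60&0.70&0.80&0.90\\\hline
\end{tabular}
\end{table}

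In the third phase $r=2\beta-1$, which is the limit of the boundary of Cai, Jeng and Jin (2011) as the signal variance tends to zero. The first two phases have a different cause: the variances of the unaffected coordinates can be rearranged so as to conceal the signals.

All of these statements are asymptotic, and we make no claim about small samples. For $h<1$ and $s=o(p)$, Theorem 2 determines the constant only up to the factor $h$.

\appendix
\section*{Appendix: Proofs of Theorems 1 and 2}
Throughout, $n$ is large. The constants $c,C>0$ and all $o(\cdot)$ terms are uniform over the populations satisfying (C2)--(C4).

\subsection*{A.1 The randomization distribution}
Put $\lambda=n/(n_1n_2)$, which has order $1/n$, and
\begin{align*}
c_{jk}=\frac1{\omega_k}\sum_{i=1}^2\frac{x_{ijk}-\mu_{ik}}{n_i},\qquad
\xi_k=\frac{D_k}{\omega_k}-\theta_k=\sum_{j\in A}c_{jk}.
\end{align*}
The matrix ${\bf C}=(c_{jk})$ equals $\sqrt\lambda({\bf Y}_1{\bf W}_1+{\bf Y}_2{\bf W}_2)$. Here ${\bf Y}_i$ has entries $(x_{ijk}-\mu_{ik})/\sigma_{ik}$, and the ${\bf W}_i$ are nonnegative diagonal matrices that sum to the identity. Hence (C2) and (C3) give
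\begin{align}\label{basic}
\sum_jc_{jk}=0,\quad|c_{jk}|\le M\sqrt\lambda,\quad\|{\bf C}\|_{\rm op}^2\le Cp/q,\quad|\theta_k|+|\xi_k|\le CM\sqrt n .
\end{align}
We also use $\var(\sum_{j\in A}a_j)=\frac{n_1n_2}{n(n-1)}\sum_j(a_j-\bar a)^2\le\sum_ja_j^2$. Let $e_n=M^2n^{-1/2}\log n$. Let $\mathcal E_k$ be the event that $|\xi_k|\le\log n$ and $|\hat\omega_k/\omega_k-1|\le e_n$. On $\mathcal E_k$ the truncation is inactive, and
\begin{align}\label{stud}
|Z_k-\theta_k-\xi_k|\le2e_n|\theta_k+\xi_k|.
\end{align}

\begin{lemma}
(i) We have $\Pr(|\xi_k|>x)\le Ce^{-x^2/2}$ for $0\le x\le\log n$, and $\Pr(\mathcal E_k^c)\le Ce^{-c\log^2n}$. For every set $S$ of coordinates,
\[E\sum_{k\in S}(Z_k-\theta_k-\xi_k)^2=o(\|\bth\|^2+|S|).\]
(ii) Fix $0<\gamma<1/4$ and $C_0$. Suppose that each $f_k$ and its first three derivatives are continuous and bounded in absolute value by $C_0\min\{e^{\gamma x^2},(n+|x|)^{C_0}\}$. Then
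\[E\Big|\sum_k\{f_k(\xi_k)-Ef_k(\sqrt{v_k}N)\}\Big|\le p\,q^{-1/2+o(1)}.\]
If $f_k=0$ whenever $\theta_k\ne0$, the same holds with $Z_k$ in place of $\xi_k$.
\end{lemma}

\pf (i) Let $I_j$ be independent Bernoulli$(n_1/n)$ variables. The allocation has their law given $\sum I_j=n_1$. So for $|t|\le\log n$,
\[Ee^{t\xi_k}=\frac{\Pr_t(\sum I_j=n_1)}{\Pr(\sum I_j=n_1)}\prod_jEe^{tc_{jk}I_j},\]
where $\Pr_t$ is the exponentially tilted product law. Its success probabilities stay away from $0$ and $1$, so the numerator is at most $C/\sqrt n$. The denominator is at least $c/\sqrt n$. By (\ref{basic}), the logarithm of the product is at most $v_kt^2/2+O(|t|^3M^3n^{-1/2})$. Markov's inequality gives the tail bound.

The inequality of Hoeffding (1963) for bounded variables holds for sampling without replacement. Apply it to the standardized responses and their squares. It gives $|\hat\sigma_{ik}/\sigma_{ik}-1|\le e_n$ outside an event of probability $Ce^{-c\log^2n}$. Since $\hat\omega_k/\omega_k$ is a convex combination of these two ratios, the bound on $\Pr(\mathcal E_k^c)$ follows. The last claim follows from (\ref{basic}), (\ref{stud}) and $|Z_k|\le n$.

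(ii) Let $\bar f(x)$ be the supremum of the assumed bound over $[x-1,x+1]$. By (i), $|\xi_k|\le n$ and $2\gamma<1/2$, we have $E\bar f(\xi_k)^2\le C$. Obtain $A'$ from $A$ by exchanging a uniform $i\in A$ with a uniform $j\notin A$. Then $A'$ has the law of $A$, and $\xi_k'-\xi_k=c_{jk}-c_{ik}$.

We first bound the bias by exchangeable pairs (Stein 1986), dropping the index $k$. Direct calculation gives $E(\xi'-\xi\mid A)=-\lambda\xi$ and
\[V:=\frac{E\{(\xi'-\xi)^2\mid A\}}{2\lambda}
=\frac1{2\lambda}\Big(\frac1{n_1}\sum_{i\in A}c_i^2+\frac1{n_2}\sum_{j\notin A}c_j^2+\frac{2\xi^2}{n_1n_2}\Big).\]
Thus $EV=v$ and $\var(V)\le CM^4/n$. The function
\[F(x)=-\int_0^\infty\Big\{Ef\big(e^{-t}x+\sqrt{v(1-e^{-2t})}\,N\big)-Ef(\sqrt vN)\Big\}dt\]
solves $vF''-xF'=f-Ef(\sqrt vN)$. Its first three derivatives obey the bound assumed for $f$, up to a constant. To see this, differentiate under the integral and use
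\[E\exp\big\{\gamma\big(e^{-t}x+\sqrt{v(1-e^{-2t})}\,N\big)^2\big\}\le\sqrt2\,e^{\gamma x^2}.\]
Taylor expansion of $0=\lambda^{-1}E\{F(\xi')-F(\xi)\}$ now yields
\[|Ef(\xi)-Ef(\sqrt vN)|\le|E\{(v-V)F''(\xi)\}|+CM^3n^{-1/2}\le CM^3n^{-1/2}.\]

Next we bound the variance. The chain $A\mapsto A'$ has spectral gap $\lambda$ (Diaconis and Shahshahani 1987). That is, $\var\{L(A)\}\le(2\lambda)^{-1}E\{L(A')-L(A)\}^2$ for every function $L$. Take $L=\sum_kf_k(\xi_k)$, and put $z_j=\sum_kc_{jk}f_k'(\xi_k)$. Then
\[L(A')-L(A)=z_j-z_i+O\Big(M^2\lambda\sum_k\bar f(\xi_k)\Big).\]
Moreover, $E\{(z_j-z_i)^2\mid A\}\le C\lambda\sum_jz_j^2\le C\lambda(p/q)\sum_k\bar f(\xi_k)^2$. Hence $\var(L)\le Cp^2(q^{-1}+M^4/n)$.

Finally, if $\theta_k=0$, then (i) and (\ref{stud}) give $E|f_k(Z_k)-f_k(\xi_k)|\le Ce_n\log n$. Since $M=n^{o(1)}$ and $q\le n$, these bounds prove (ii). \epf

\subsection*{A.2 The upper bound in Theorem 1}
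Let $\mathcal T$ be the convex cone of nonnegative trigonometric polynomials with arbitrary real frequencies. A finite signed measure is nonnegative if its integral against every member of $\mathcal T$ is nonnegative. This follows from Fej\'er's theorem by letting the period grow. Therefore
\[\Psi(\epsilon)=\max_{\pi_0,\pi_1}\inf_{g_0\in\mathcal T}\int\{x^2+g_0(x)\}\,d\{N_{\pi_0}-(1-\epsilon)N_{\pi_1}\}.\]
The integral is affine and continuous in each argument, and the pairs $(\pi_0,\pi_1)$ form a weakly compact convex set. By Sion (1958), the maximum and infimum can be exchanged. Put $\delta'=\delta\Psi(\epsilon)/3$. There is then $g_0\in\mathcal T$ for which $\bar g(v)=v+Eg_0(\sqrt vN)$ satisfies
\[\max_{[0,1]}\bar g-(1-\epsilon)\min_{[0,1]}\bar g\le\Psi(\epsilon)+\delta'.\]
For $\epsilon=1$ we take $g_0=0$.

Let $g_1$ be the trigonometric polynomial with $Eg_1(x+\sqrt{1-h}N)=hg_0(x/\sqrt h)$. Put $g(x)=x^2-(1-h)+g_1(x)$. By (C4), $v_k=1-h+hv$ for some $v\in[0,1]$, and then
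\[Eg(\theta_k+\sqrt{v_k}N)=\theta_k^2+hv+hEg_0(\theta_k/\sqrt h+\sqrt vN).\]
This is always at least $\theta_k^2$, and it equals $h\bar g(v)$ if $\theta_k=0$. We claim that
\begin{align}\label{lln}
T_n=\sum_kEg(\theta_k+\sqrt{v_k}N)+o_p(p+\|\bth\|^2).
\end{align}
Since $|g'(x)|\le C(1+|x|)$, Lemma 1(i) and the Cauchy--Schwarz inequality allow us to replace $Z_k$ by $\theta_k+\xi_k$. The cross term $\sum_k\theta_k\xi_k$ has mean zero and variance at most $C\|\bth\|^2p/q$. Lemma 1(ii) applies to $f_k(x)=x^2+g_1(\theta_k+x)$. This proves (\ref{lln}).

Reject when $T_n>hp(\max\bar g+\delta')$. Under $H_0$, the sum in (\ref{lln}) is at most $hp\max\bar g$. Under the alternative it is at least $\|\bth\|^2+h(p-s)\min\bar g$. When $\|\bth\|^2\ge hp\{\Psi(\epsilon)+3\delta'\}$, this exceeds the threshold by $c(p+\|\bth\|^2)$. So both errors tend to zero.

\subsection*{A.3 The upper bound in Theorem 2}
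Let $0\le b<1$ and $a>b$. Put
\[\psi(y)=y-1+\tfrac12(b-y)_+,\qquad G(z,t)=\log\left|\frac{z+t}{z-t}\right|.\]
On $\Omega=\{\Re z>0\}\setminus(0,a]$, define the analytic function
\[U(z)=\int_0^a\log\frac{z-t}{z+t}\,m(t)\,dt,\]
with the principal logarithm. The next lemma is the basis of both bounds in Theorem 2.

\begin{lemma}
We have $\sup_{y>0}\int_0^aG(y,t)^2m(t)\,dt<\infty$. The function $\Re U$ is bounded and vanishes on the imaginary axis away from $0$. For $0<t<a$, $U(t\pm i0)=u(t)\pm i\pi\int_t^am$. Moreover,
\[u(y)=\psi(y)+\Delta(a)\quad(0<y\le a),\qquad u(y)<\psi(y)+\Delta(a)\quad(y>a).\]
\end{lemma}

\pf The density $m$ is positive. Its first term is at most $C/t$. Its second term is square integrable, and bounded near $0$. For $j\ge1$, the integral $\int_0^\infty G(y,t)^j\,dt/t$ is finite and does not depend on $y$; for $j=1$ it equals $\pi^2/2$. With the Cauchy--Schwarz inequality for the second term, this bounds $\int Gm$ and $\int G^2m$ uniformly in $y$.

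For $\Re z\ge0$ we have $0\le G(z,t)\le G(|z|,t)$, with $G(z,t)=0$ on the imaginary axis. For $t\le|z|/2$, the logarithm in $U$ is $O(t/|z|)$. By uniform integrability, $\Re U$ is therefore bounded and extends continuously to the closed half plane without $0$. The boundary values of the imaginary part follow by dominated convergence.

Let $\zeta=(1-a^2/z^2)^{1/2}$, with $\Re\zeta>0$, and put
\[W(z)=\frac12+\frac1\pi\arctan\frac{\tau(b)}\zeta-\frac{\alpha\zeta}\pi .\]
The arctangent is read as $\pi/2$ when $b=0$. As a function of $z^2$, $W$ is analytic off $[0,a^2]$. It vanishes at infinity, because $\arctan\tau(b)=\arccos(b/a)$. It is $O(1/|z|)$ at $0$, and its other singularities on the cut are at most logarithmic. At $z=t\pm i0$ we have $\zeta=\pm i\tau(t)$. The identity
\[\arctan\frac{\tau(b)}{\zeta}=\frac1{2i}\log\frac{\zeta+i\tau(b)}{\zeta-i\tau(b)}\]
then gives $W(t\pm i0)=\psi'(t)\mp i\pi m(t)$ for $t\ne b$. By Cauchy's formula in the variable $z^2$,
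\[W(z)=\int_0^a\frac{2t\,m(t)}{z^2-t^2}\,dt=U'(z).\]
Integrating along the cut shows that $u-\psi$ is constant on $(0,a]$. Since $tm(t)\to a\alpha/\pi^2$ as $t\to0$, we have $u(0+)=-(\pi^2/2)a\alpha/\pi^2=-a\alpha/2$. So the constant is $\Delta(a)$. For $y>a$ we have $\zeta>0$, and hence $u'(y)=W(y)<1=\psi'(y)$. \epf

\begin{lemma}
Let $\beta<1$ and let $g$ be given by (\ref{g}). There are constants $\eta,c>0$ and $\gamma<1/4$ such that
\begin{itemize}
\item[(a)] $|Eg(\sqrt vN)|\le e^{-(1+\eta)\ell}$ for all $v\in[0,1]$;
\item[(b)] $g(x)\ge(1-e^{-\eta\ell})w-y\ell-2$;
\item[(c)] $|g^{(j)}(x)|\le C\min\{e^{-(b/2+c)\ell}e^{\gamma x^2},(1+|x|)^5\}$ for $0\le j\le3$.
\end{itemize}
\end{lemma}

\pf Put $\eta=\psi(y)+\Delta(a)-u(y)$, which is positive by Lemma 2. Since $\Delta(a)<0$ by (\ref{Gam}), the same lemma gives
\begin{align}\label{Kb}
u(y)-y\le-1-\eta,\qquad|K(t)|\le P(t)\,e^{-\eta\ell-\ell(b-t)_+/2}.
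\end{align}
For $0<v\le1$, the function $F(z)=\exp\{-\ell U(z)-(1/v-1)\ell z\}$ is bounded and analytic on $\Omega$. It has modulus one on the imaginary axis. The map $z\mapsto(z^2-a^2)^{1/2}$ takes $\Omega$ conformally onto the right half plane, where Poisson's formula applies. It expresses $F(y)$ as an average of boundary values, in which each side of the cut receives density $P(t)/2$. In particular $\int_0^aP\le1$. Multiplying the formula by $e^{\ell\{u(y)-y\}}$ gives
\begin{align}\label{carl}
\Big|e^{-\ell y/v}-\int_0^ae^{-\ell t/v}K(t)\,dt\Big|\le e^{\ell\{u(y)-y\}}\le e^{-(1+\eta)\ell}.
\end{align}
The variable $vN^2/2$ has density $(\pi vw)^{-1/2}e^{-w/v}$. Hence $Eg(\sqrt vN)$ is the difference on the left of (\ref{carl}) multiplied by $(\pi v)^{-1/2}\int\chi(w)e^{-w/v}dw$. This factor is at most $v/2$. As $g(0)=0$, (a) follows.

For (b), note that $\sqrt w\,\chi(w-\ell y)\ge w-\ell y-2$ and $\int|K|\le e^{-\eta\ell}$.

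For (c), note that $g$ vanishes when $w\le1$, and that only $t\le w/\ell$ contributes to (\ref{g}). By (\ref{Kb}),
\[|g^{(j)}(x)|\le C(1+|x|)^5\big\{1(w>y\ell)+e^{-\eta\ell-(b\ell-w)_+/2}\big\}.\]
Choose $\vartheta\in(0,1/2)$ with $\vartheta y>b/2$ and $\vartheta b+\eta>b/2$. The braces are at most $2$, and also at most $e^{\vartheta w}(e^{-\vartheta y\ell}+e^{-(\vartheta b+\eta)\ell})$. Any $\gamma\in(\vartheta/2,1/4)$ now gives (c). \epf

Let $S$ be the support of $\bth$, which is empty under $H_0$. We first show that
\begin{align}\label{null}
E\Big|\sum_{k\notin S}g(Z_k)\Big|=o(s).
\end{align}
If $\beta<1$, apply Lemma 1(ii) to $e^{(b/2+c)\ell}g$. This is allowed by Lemma 3(c) and $\ell=O(\log n)$. With Lemma 3(a), the left side of (\ref{null}) is at most
\[pe^{-(1+\eta)\ell}+p\,q^{-1/2+o(1)}e^{-(b/2+c)\ell}.\]
Since $\log q\ge(2-b-o(1))\ell$, this is $o(pe^{-\ell})=o(s)$.

If $K=0$ and $y>1$, as is the case for $\beta\ge1$, then $0\le g\le w1(w>y\ell)$. Take $1<y'<y$. Lemma 1(i) and (\ref{stud}) give $Eg(Z_k)\le C\ell e^{-y'\ell}+Cn^2e^{-c\log^2n}=o(e^{-\ell})$ for $k\notin S$. So (\ref{null}) holds again.

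By (\ref{null}), the size tends to zero. Under the alternative $\|\bth\|^2/s\to\infty$, and $E\sum_{k\in S}\xi_k^2\le s$. Thus Lemma 1(i) gives $\sum_{k\in S}Z_k^2=\|\bth\|^2\{1+o_p(1)\}$. The bound in Lemma 3(b) also holds when $K=0$. Therefore
\[T_n\ge\tfrac12\|\bth\|^2\{1+o_p(1)\}-s(y\ell+2)+o_p(s).\]
Since $\|\bth\|^2/2\ge(1+\delta)\Gamma s\ell$ and $y<(1+\delta)\Gamma$, the power tends to one.

\subsection*{A.4 The lower bounds}
We embed a normal sequence model with unknown variances in the experiment. Let $\Pi_0$ and $\Pi_1$ be laws of $(t,v)\in\mathbb R\times[0,1]$, possibly depending on $n$, with $t=0$ under $\Pi_0$. Let $Q_0$ and $Q_1$ be the corresponding laws of $t+\sqrt vN$.

\begin{lemma}
Let $d=o(p/q)$ be a positive integer with $p_0=\lfloor p/d\rfloor\le n^C$. Suppose that $\|Q_0^{\otimes p_0}-Q_1^{\otimes p_0}\|_{\rm TV}\to0$. Suppose also that $p_0$ independent draws from $\Pi_1$ satisfy, with probability tending to one,
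\[\max_l|t_l|\le\log n,\qquad d\,\#\{l:t_l\ne0\}\le s,\qquad d\sum_lt_l^2\ge B.\]
Then $\RR(h'B)\to1$ for every fixed $0<h'<h$.
\end{lemma}

\pf Fix $h''\in(h',h)$. Generate one coordinate of the population as follows. Draw $(t,v)$ from $\Pi_0$ or $\Pi_1$, and put $\tilde v=1-h''+h''v$. Draw $n$ independent standard normal pairs $(e_{1j},e_{2j})$ with correlation $2\tilde v-1$. Independently draw $\mu_2\sim N(0,L^2)$. Set
\[\mu_1=\mu_2+2t\sqrt{h''/\lambda},\qquad x_{ij}=\mu_i+n_i(e_{ij}-\bar e_i).\]
Generate $p_0$ such coordinates independently, and repeat each $d$ times. Fill the fewer than $d$ remaining positions with copies of one further coordinate, which has $(t,v)=(0,1)$ under both hypotheses.

There are at most polynomially many distinct coordinates. So, with probability tending to one, all $|e_{ij}|$ are $O(\sqrt{\log n})$, and all empirical means, variances and correlations of the pairs are within $o(1)$ of their nominal values. This gives (C2) and (C4), and $\theta=\sqrt{h''}\,t\{1+o(1)\}$ uniformly over coordinates. An $n\times(p_0+1)$ standard normal matrix has norm at most $2(\sqrt n+\sqrt{p_0+1})$ with probability tending to one (Davidson and Szarek 2001). The two correlation matrices then have norm at most $Cd(1+p_0/n)=o(p/q)$, which gives (C3). Hence the two priors give probability tending to one to $\mathcal P_0$ and $\mathcal P_1(h'B)$, respectively.

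Condition on $A$. The data in one coordinate are equivalent to the within-group residuals, the difference $D$, and the second sample mean. The two sets of residuals involve disjoint subjects, so their joint law does not depend on $(t,v)$. By normality they are independent of $D$. Given $(t,v)$,
\[\tfrac12\sqrt\lambda\,D=\sqrt{h''}\,t+\tfrac12\sqrt\lambda\sum_{j\in A}(e_{1j}+e_{2j}-\bar e_1-\bar e_2)\sim N(\sqrt{h''}\,t,\tilde v).\]
This is the law of $\sqrt{h''}(t+\sqrt vN)$ plus independent $N(0,1-h'')$ noise. The second sample mean is $\mu_2$ plus a term independent of $\mu_2$, and the other data do not involve $\mu_2$. For each $n$, take $L$ so large that replacing these sample means by independent $N(0,L^2)$ variables changes the joint law by at most $1/n$ in total variation. The laws of the data under the two priors are then within $\|Q_0^{\otimes p_0}-Q_1^{\otimes p_0}\|_{\rm TV}+2/n=o(1)$. So the two errors of any test sum to at least $1-o(1)$. \epf

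In each construction below, $\Pi_1(|t|>x)\le n^C\Pr(|N|>x)$. Thus the condition on $\max_l|t_l|$ holds automatically.

\medskip\noindent{\it Lower bound in Theorem 1.} Let $(\pi_0,\pi_1)$ attain (\ref{Psi}). Under $\Pi_0$, let $v\sim\pi_0$. The measure $N_{\pi_0}-(1-\epsilon)N_{\pi_1}$ is nonnegative, with mass $\epsilon$ and second moment $\Psi(\epsilon)$. Let $\Pi$ place this measure on $t$ along $\{v=0\}$, and place $(1-\epsilon)\pi_1$ on $v$ along $\{t=0\}$. Put $\Pi_1=(1-\delta')\Pi+\delta'\Pi_0$ for a small $\delta'>0$. Then $Q_0=Q_1$.

Take $d=\lceil p/(q\log n)\rceil$, so that $p_0\to\infty$ and $dp_0/p\to1$. By the law of large numbers, Lemma 4 applies with $B=(1-2\delta')\Psi(\epsilon)p$. Letting $\delta'\downarrow0$ and $h'\uparrow h$ completes the proof of Theorem 1. \epf

For Theorem 2 we need a signed mixture of centred normal densities $\varphi_v$, of variance $v\le1$, that looks like a sparse signal.

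\begin{lemma}
Let $0\le b<a'<a$ with $\Delta(a)>0$. Let $\epsilon'=(1-\delta')e^{-\ell}$, with $\delta'\in(0,1)$ fixed. For large $\ell$ there is a signed measure $\nu$ on $(0,1]$, with total variation $\|\nu\|\to0$, such that $f=\int\varphi_v\,\nu(dv)$ satisfies
\[f\ge0,\qquad\int_{w\ge b\ell}f(x)\,dx=\epsilon',\qquad
f(x)\le e^{-(1+c)\ell+(b\ell-w)_+/2}\quad\mbox{for }w\le a'\ell .\]
\end{lemma}

\pf We discretize the density $m$, whose total mass is infinite. Define $a=t_0>t_1>\cdots$ by $\int_{t_j}^am=2j/\ell$. Let $J$ be the first index with $t_J\le\ell^{-2}$, so that $J=O(\ell\log\ell)$. Put
\[H(z)=\prod_{j=1}^J\left(\frac{z-t_j}{z+t_j}\right)^2 .\]
For $y\ge a$ and $t\in(t_j,t_{j-1}]$, we have $G(y,t_j)\le G(a,t)$. Hence
\begin{align}\label{Hl}
H(y)\ge e^{\ell u(a)}\qquad(y\ge a).
\end{align}

Now let $1/\ell\le y\le a$. The function $G(y,\cdot)$ increases on $(0,y)$ and decreases on $(y,\infty)$. On each cell $(t_j,t_{j-1}]$, $j\le J$, that does not contain $y$, it is at most its value at the endpoint nearer to $y$. These endpoints are distinct members of $\{t_1,\ldots,t_J\}$. The cell containing $y$ contributes $O(\ell^{-1/2})$ to $\int Gm$, by Lemma 2 and the Cauchy--Schwarz inequality. The interval $(0,t_J]$ contributes $O(t_J/y)=O(1/\ell)$. Therefore
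\begin{align}\label{Hu}
H(y)\le e^{\ell u(y)+C\sqrt\ell}\qquad(1/\ell\le y\le a).
\end{align}

Fix $\vartheta>0$ with $\vartheta\log(1+1/a)<\Delta(a)$. Let $I=\lceil\vartheta\ell\rceil$ and
\[\Phi(z)=\frac{H(z)}{1+z}\left(\frac z{1+z}\right)^I .\]
This real rational function vanishes at infinity and has its poles in the left half plane. So $\Phi(z)=\int_0^\infty e^{-zt}k(t)\,dt$ for a real function $k$. On the imaginary axis $|H|=1$ and $|zH'(z)|\le2J$. It follows that $|\Phi|+|\Phi'|\le C(I+J)/|1+z|$ there. By Plancherel's theorem,
\[\int|k|\le C\Big\{\int(1+t^2)k(t)^2dt\Big\}^{1/2}\le C\ell^2.\]
Put $f_*(x)=e^{-w}\Phi(w/\ell)=\int e^{-(1+t/\ell)w}k(t)\,dt$, which is nonnegative. Since $e^{-w/v}=\sqrt{2\pi v}\,\varphi_v(x)$, we have $f_*=\int\varphi_v\,\nu_*(dv)$ for a signed measure $\nu_*$ on $(0,1]$ with $\|\nu_*\|\le C\ell^2$.

Let $\Lambda=e^{\ell\{\Delta(a)-1\}}\{a/(1+a)\}^I$. By (\ref{Hl}) and Lemma 2, $f_*\ge c\Lambda$ when $a\ell\le w\le a\ell+1$. Hence $\int_{w\ge b\ell}f_*\,dx\ge c\Lambda/\sqrt\ell$. By (\ref{Hu}), Lemma 2 and $a'<a$,
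\[f_*(x)\le\Lambda e^{-c\ell+(b\ell-w)_+/2}\qquad(1\le w\le a'\ell).\]
The same bound holds for $w<1$, where $f_*\le\ell^{-I}$. Rescale $\nu_*$ so that the integral over $\{w\ge b\ell\}$ is $\epsilon'$. The factor is at most $C\sqrt\ell\,e^{-\ell}/\Lambda$, which is exponentially small by the choice of $\vartheta$. This gives all the claims. \epf

\noindent{\it Lower bound in Theorem 2.} Take $d=\lceil\min\{s,p/q\}/\ell\rceil$ and $\epsilon'=(1-\delta')e^{-\ell}$. Then $d=o(p/q)$, $dp_0/p\to1$, $p_0\epsilon'\to\infty$, and $p_0\le\ell\max\{e^\ell,q\}\le n^C$. If $b>0$, we also have
\begin{align}\label{p0}
p_0\le e^{(2-b+o(1))\ell}.
\end{align}
Let $a'<\Gamma$ be close to $\Gamma$. We shall construct priors with
\begin{align}\label{want}
\Pi_1(t\ne0)=\epsilon',\qquad\Pi_1(t^2\ge2a'\ell)=\epsilon'\{1-o(1)\},\qquad p_0\,\chi^2(Q_1,Q_0)\to0,
\end{align}
where $\chi^2$ denotes the chi-squared divergence. The last condition implies that the products merge in total variation. By the first two and Chebyshev's inequality, Lemma 4 then applies with $B=2a'(1-2\delta')s\ell$. Letting $a'\uparrow\Gamma$, $\delta'\downarrow0$ and $h'\uparrow h$ gives the theorem.

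First suppose that $\Gamma=b$, so that $b>0$. Let $\Pi_0$ be concentrated at $(0,1)$. Under $\Pi_1$, with probability $\epsilon'$ let $v=0$ and let $t$ have the law of $N$ given $N^2\ge2a'\ell$. Otherwise let $(t,v)=(0,1)$. Then
\[\chi^2(Q_1,Q_0)\le\frac{\epsilon'^2}{\Pr(N^2\ge2a'\ell)}=e^{-(2-a'+o(1))\ell},\]
and (\ref{want}) follows from (\ref{p0}).

Next suppose that $\Gamma>b$. Choose $b<a'<a<\Gamma$, so that $\Delta(a)>0$ by (\ref{Gam}). Take $\nu=\nu_+-\nu_-$ and $f$ from Lemma 5, and write $\delta_1$ for the unit mass at $v=1$. Under $\Pi_0$, let $v\sim\nu_++(1-\|\nu_+\|)\delta_1$. Let $\Pi_1$ place the density $f(t)1(t^2\ge2b\ell)$ along $\{v=0\}$, and the measure $\nu_-+(1-\|\nu_-\|-\epsilon')\delta_1$ along $\{t=0\}$. The first two conditions in (\ref{want}) follow from Lemma 5.

Put $f_1=f\,1(w<b\ell)$. Since $\|\nu_+\|-\|\nu_-\|=\epsilon'+\int f_1$, the measure $Q_0-Q_1$ has density $f_1-\varphi_1\int f_1$. If $b=0$, then $Q_0=Q_1$. If $b>0$, we use that the density of $Q_0$ is at least $\varphi_1/2$. Lemma 5 and (\ref{p0}) give
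\[\chi^2(Q_1,Q_0)\le2\int\frac{f_1^2}{\varphi_1}\le C\sqrt\ell\,e^{-(2-b+2c)\ell}=o(1/p_0).\]
Thus (\ref{want}) holds in both cases, and Theorem 2 is proved. \epf

\vspace{0.3cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Aizenberg, L. 1993. Carleman's Formulas in Complex Analysis, Dordrecht: Kluwer.
\item Aronow, P. M., Green, D. P. and Lee, D. K. K. 2014. Sharp bounds on the variance in randomized experiments, The Annals of Statistics, 42, 850--871.
\item Bai, Z. and Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem, Statistica Sinica, 6, 311--329.
\item Baraud, Y. 2002. Non-asymptotic minimax rates of testing in signal detection, Bernoulli, 8, 577--606.
\item Cai, T. T., Jeng, X. J. and Jin, J. 2011. Optimal detection of heterogeneous and heteroscedastic mixtures, Journal of the Royal Statistical Society: Series B, 73, 629--662.
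\item Carpentier, A. and Verzelen, N. 2019. Adaptive estimation of the sparsity in the Gaussian vector model, The Annals of Statistics, 47, 93--126.
\item Chen, S. X. and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing, The Annals of Statistics, 38, 808--835.
\item Chhor, J., Mukherjee, R. and Sen, S. 2022. Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates, arXiv:2211.08580.
\item Cohen, P. L. and Fogarty, C. B. 2022. Gaussian prepivoting for finite population causal inference, Journal of the Royal Statistical Society: Series B, 84, 295--320.
\item Davidson, K. R. and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol.\ I, 317--366, Amsterdam: North-Holland.
\item Diaconis, P. and Shahshahani, M. 1987. Time to reach stationarity in the Bernoulli--Laplace diffusion model, SIAM Journal on Mathematical Analysis, 18, 208--218.
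\item Donoho, D. and Jin, J. 2004. Higher criticism for detecting sparse heterogeneous mixtures, The Annals of Statistics, 32, 962--994.
\item Efron, B. 2004. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis, Journal of the American Statistical Association, 99, 96--104.
\item Feng, L. and Sun, F. 2015. A note on high dimensional two sample mean test, arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. 2015. Two-sample Behrens--Fisher problem for high-dimensional data, Statistica Sinica, 25, 1297--1312.
\item Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association, 58, 13--30.
\item Ingster, Yu. I. 1997. Some problems of hypothesis testing leading to infinitely divisible distributions, Mathematical Methods of Statistics, 6, 47--69.
\item Neyman, J. 1923. On the application of probability theory to agricultural experiments, translated in Statistical Science, 5 (1990), 465--472.
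\item Park, J. and Ayyala, D. N. 2013. A test for the mean vector in large dimension and small samples, Journal of Statistical Planning and Inference, 143, 929--943.
\item Polyanskiy, Y. and Wu, Y. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.
\item Sion, M. 1958. On general minimax theorems, Pacific Journal of Mathematics, 8, 171--176.
\item Srivastava, M. S. and Du, M. 2008. A test for the mean vector with fewer observations than the dimension, Journal of Multivariate Analysis, 99, 386--402.
\item Srivastava, M. S., Katayama, S. and Kano, Y. 2013. A two sample test in high dimensional data, Journal of Multivariate Analysis, 114, 349--358.
\item Stein, C. 1986. Approximate Computation of Expectations, Hayward, CA: Institute of Mathematical Statistics.
\item Wu, J. and Ding, P. 2021. Randomization tests for weak null hypotheses in randomized experiments, Journal of the American Statistical Association, 116, 1898--1913.
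\end{description}
\end{document}
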